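# Sharpness Turns Exactly Once: A Short Proof of Progressive Sharpening with Opposing Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenfeld and Risteski (2024) analyze a two-layer linear network trained on data with a strong *opposing signal*. Their two theorems state that the sharpness of the loss first drops quickly and then climbs to a level proportional to the norm of the target. We give a short, self-contained proof of both. It uses the balance between the layers and one differential inequality, which says that sharpness is a convex function of a rescaled time. It requires no ODE comparison lemma and no auxiliary systems. The argument applies to the exact spectral norm of the Hessian, allows a weaker opposing signal, and improves both time bounds. It also shows that sharpening continues for all time and identifies the limit.

## 1 Introduction

The curvature of a neural network's loss changes a great deal during training. Its most studied measure is the *sharpness*, the spectral norm of the Hessian, which sometimes dips at first and then typically grows until gradient descent becomes unstable (Cohen et al., 2021). Rosenfeld and Risteski (2024) attribute this behavior to small groups of outliers that share a large feature but pull the network in opposite directions. They support this account with a pair of theorems about a two-layer linear network, one for the dip and one for the growth.

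Their proof reduces gradient flow to four scalar equations and establishes a comparison lemma. It then solves two auxiliary systems explicitly and compares the growth rates of the two layers. In this work we show that these steps can be avoided. Because the layers keep equal norms, the output weight is determined by two quantities: the norm of the useful weights, which only grows, and the norm of the outlier weights, which only shrinks. The dip and the growth are the two sides of a single convex curve.

**Summary of contributions.** We prove both theorems from one explicit condition on the size of the opposing signal, using only integrating factors and Rayleigh quotients. The decay of the outlier weights and the level of curvature reached follow from a single short lemma (Lemma B.1). The rest of the proof treats the top eigenvalue itself, which the original argument follows only through individual Hessian entries. The original statements use informal asymptotic notation and need one correction, a lower bound on the signal magnitude. Section 2.3 matches them to ours clause by clause.

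## 2 Understanding the Fall and Rise of Sharpness

### 2.1 Intuition for Why There is Only One Turning Point

Let $c$ be the output weight, $b$ the weights on the useful features, and $b_o$ the weights on an opposing signal of strength $\alpha$. The curvature along $b_o$ is $\alpha c^2$, and balance gives $c^2=\|b\|^2+\|b_o\|^2$. The second term collapses almost immediately, so the curvature falls. The first term grows until the target is fit, so the curvature then rises.

To see that there is no further reversal, differentiate the equation for $c$ once more. This gives $\ddot c+\kappa\dot c>0$ for an explicit function $\kappa(t)$. Hence $\dot c\exp(\int\kappa)$ is increasing, and $\dot c$ changes sign at most once. We will show that **the sharpness satisfies the same inequality with the same $\kappa$.**

### 2.2 Theoretical Analysis of the Two-Layer Model

**Model.** The network is $f_\theta=c\,(b^\top x+b_o^\top x_o)$, with $\theta=(b,b_o,c)\in\mathbb R^{d_1}\times\mathbb R^{d_2}\times\mathbb R$ and $d_2\ge d_1$. The input $x$ is centered, has identity covariance, and is independent of $x_o$. The opposing signal $x_o$ is symmetric and vanishes outside a fraction $p$ of the data. The target is $\beta^\top x+d_2^{-1/2}\mathbf 1^\top|x_o|$. We study the loss analyzed in the original proof,

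$$L(\theta)=\tfrac12\|cb-\beta\|^2+\tfrac\alpha2\left(c^2\|b_o\|^2+1\right).\tag{1}$$

Up to an additive constant, this is the population square loss when $\mathbb E[x_ox_o^\top]=\alpha I$. Appendix B.3 covers the case where $x_o$ is always parallel to $\mathbf 1$.

**Setup.** Write

$$B=\|\beta\|,\qquad k=\frac{d_2}{d_1},\qquad m=\frac1{1+k}\le\frac12 .$$

We run gradient flow $\dot\theta=-\nabla L(\theta)$ from the original initialization,

$$c=1,\qquad \|b\|^2=m,\qquad \|b_o\|^2=1-m,\qquad b^\top\beta=\frac{B}{\sqrt{d_1+d_2}},$$

and denote the sharpness by $S(t)=\|\nabla^2L(\theta(t))\|_2$. Our assumptions are

$$B>\max\left(\frac{d_1}{\sqrt{d_1+d_2}},\ \frac{24}5\right)\qquad\text{and}\qquad \alpha m\ge20B.\tag{2}$$

The first is unchanged from Rosenfeld and Risteski. The second replaces both of their conditions on $\alpha$.

**Results.** The first theorem describes the phase in which the network discards the opposing signal.

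**Theorem 2.1 (Initial decrease in sharpness).** *Under (2), $S(0)\in(\alpha,3\alpha)$. The norm $\|b_o(t)\|$ is strictly decreasing and at most $e^{-\alpha mt}$. There is a time*

$$0<t_1<\frac1{3B}<\frac{\ln(B/2)}{2B}$$

*such that $S$ is strictly decreasing on $[0,t_1]$, and on this interval*

$$0\le S(t)-S(t_1)\le6\alpha e^{-2\alpha mt}.$$

The second theorem starts at the same time $t_1$ and covers the remainder of training.

**Theorem 2.2 (Progressive sharpening).** *Under (2), $S$ is strictly increasing on $[t_1,\infty)$ and converges to $\alpha B$. There is a finite time*

$$t_2>\frac1{2B}>\max\left(t_1,\frac1{2B^2}\right)$$

*such that for all $t\ge t_2$,*

$$S(t)\ge\tfrac58\alpha B\qquad\text{and}\qquad\nabla^2_{b_o}L(\theta(t))\succeq\tfrac58\alpha B\,I_{d_2}.$$

*In particular, the lower bound holds along every coordinate of $b_o$.*

Both theorems are proved in Appendix B.

### 2.3 Comparing with the Original Statements

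**The condition on $\alpha$ is weaker.** Theorems 3.1 and 3.2 of Rosenfeld and Risteski assume $\sqrt\alpha=\Omega(Bk\ln k)$ and $\sqrt\alpha=\Omega(1+B^2k\ln k)$, respectively. We need only $\alpha\ge20(1+k)B$. For $k\ge2$, this already follows from $\sqrt\alpha\ge3Bk\ln k$.

**Some lower bound on $\alpha$ is necessary.** The original asserts $S(0)<3\alpha$ before restricting $\alpha$, and its expression $k\ln k$ vanishes at $k=1$. However, the Hessian has an off-diagonal block $2cb-\beta$, whose second term is missing from the original calculation. Therefore $S(0)\ge B-2$, and the assertion is false unless $\alpha>(B-2)/3>B/6$. For $k\le2$ our condition asks for at most $\alpha\ge60B$, so in this range it is necessary up to a constant. If $\ln k$ is read as $\ln(1+k)$, the original conditions imply ours for every $k\ge1$.

**The rates are those of the original proof.** The original describes the decrease as $\tilde O(e^{-\alpha t})$. The estimate behind this notation has exponent $2\alpha mt$ for $\|b_o\|^2$, and Lemma B.1(ii) recovers it exactly. Since $S$ always exceeds $\alpha m$, the corresponding decay of sharpness is measured relative to its minimum. As in the original proof, growth "linearly in $\|\beta\|$" means that the level reached is proportional to $B$.

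**The sharpness claims also hold for a rank-one signal.** The original main text takes $x_o=\pm\sqrt{\alpha/(pd_2)}\,\mathbf 1$ on the outliers. This choice replaces $\|b_o\|^2$ in (1) by $(\mathbf 1^\top b_o)^2/d_2$. The loss is then flat along directions of $b_o$ orthogonal to $\mathbf 1$, so the claim about every dimension is specific to (1). Appendix B.3 shows that our proof also gives the fall and rise of sharpness for this version.

## 3 Discussion and Future Work

We highlight two limits of the argument. Earlier work is discussed in Appendix A.

**Finite step sizes.** Like the original theorems, ours concern gradient flow. They show that if $S(0)<2/\eta$, the flow crosses the stability threshold $2/\eta$ exactly when $\eta>2/(\alpha B)$. Gradient descent does not conserve balance, so the subsequent oscillation requires other tools.

**General covariances.** Our identities use the fact that the useful features share a single variance. It would be interesting to know which other spectra permit only one turning point.

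## 4 Conclusion

In the opposing signals model, the initial decrease in sharpness and progressive sharpening follow from the same convexity inequality. The decay of the outlier weights controls when the sharpness turns, and the balance between layers determines how high it climbs.

## A Related Work

**Progressive sharpening in linear networks.** The model, the two-phase statement, and the estimate in Lemma B.1(ii) are due to Rosenfeld and Risteski (2024). We know of no other proof of their theorems. The closest later analysis is that of Liu et al. (2025), who study a three-parameter version under clipped gradient descent, initialized so that sharpening begins at once. They show that the useful weight is monotone and that the sharpness is within a constant factor of the curvature along the large feature. Lemmas B.1(i) and B.2 are analogues of these facts. Wang et al. (2022) use the output layer's norm as a proxy for sharpness, and Kalra et al. (2023) explain both phases for a network trained on one example.

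**Balance and the final sharpness.** The conservation law (4) is standard (Saxe et al., 2014; Arora et al., 2018; Du et al., 2018). Marion and Chizat (2024) and Yoo et al. (2025) use it to bound the sharpness at the end of training. Applied to (1), the bounds of Yoo et al. place the limit in $[\alpha B,(\alpha+1)B]$, assuming convergence to a global minimum. These bounds do not describe the path to that limit. Watanabe et al. (2026) use balance to reduce the dynamics under a spiked covariance and small initialization.

**Convexity of eigenvalues.** Deducing convexity of a top eigenvalue from the matrix entries, or from its variational characterization, is a classical idea (Kingman, 1961; Friedland, 1981). Our contribution is a change of time under which this idea applies to the Hessian along the flow.

## B Proofs of Theoretical Results

We first record the dynamics. Define

$$a=\|b_o\|,\qquad r=\beta-cb,\qquad w=\beta-2cb,\qquad g=b^\top r,\qquad h=\|b\|^2+\alpha a^2 .$$

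The flow exists for all $t\ge0$, because $\int\|\dot\theta\|^2dt\le L(\theta(0))$ rules out blow-up in finite time. Since $\dot b_o=-\alpha c^2b_o$, we always have $a>0$. Differentiating (1) gives

$$\dot b=cr,\qquad \dot a=-\alpha c^2a,\qquad \dot c=g-\alpha ca^2,\tag{3}$$

and the Hessian is

$$H=\begin{bmatrix}c^2I&0&-w\\0&\alpha c^2I&2\alpha cb_o\\-w^\top&2\alpha cb_o^\top&h\end{bmatrix}.$$

By (3), $c^2$ and $\|b\|^2+a^2$ have the same derivative. Both start at $1$, so

$$c^2=\|b\|^2+a^2.\tag{4}$$

In particular $c>0$ and $\|b\|\le c$. Finally, the product rule gives

$$\dot g=c\|r\|^2-c^2g-\|b\|^2\dot c.\tag{5}$$

Our first lemma describes the parameters. It holds for every $\alpha>0$.

**Lemma B.1.** *Along the flow:*

1. *(i) $g>0$ and $\|b\|$ is increasing. The vectors $w$, $r$ and $cb$ have norm at most $B$, and $m\le\|b\|^2\le B$.*
2. *(ii) $a^2\le\dfrac{m}{(1+k^{-1})e^{2\alpha mt}-1}\le e^{-2\alpha mt}$.*
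3. *(iii) $\dot c\le g\le Bc$, so that $c^2\le e^{2Bt}$. Moreover, $c^2\to B$.*

*Proof.* (i) Since $\dot c\le g$, equation (5) gives

$$\dot g+(c^2+\|b\|^2)\,g\ge c\|r\|^2\ge0.\tag{6}$$

The assumption on $B$ says that $g(0)=B/\sqrt{d_1+d_2}-m>0$. Multiplying (6) by its integrating factor shows that $g$ stays positive. Hence $\frac d{dt}\|b\|^2=2cg>0$ and $\|w\|^2=B^2-4cg\le B^2$. The other bounds follow from $r=(\beta+w)/2$, $cb=(\beta-w)/2$ and $\|b\|^2\le\|cb\|$.

(ii) By (4) and (i), $c^2\ge m+a^2$. Thus

$$\frac d{dt}\ln\frac{a^2}{m+a^2}=-\frac{2\alpha mc^2}{m+a^2}\le-2\alpha m.$$

So $a^2/(m+a^2)\le(1-m)e^{-2\alpha mt}$, which rearranges to the first inequality. The second holds because $mk\le1$.

(iii) We have $g\le\|b\|\|r\|\le Bc$. By (4), (i) and (ii), $c$ has a limit $c_\infty>0$. The linear equation $\dot b=c\beta-c^2b$ then forces $b\to\beta/c_\infty$. Passing to the limit in (4) gives $c_\infty^2=B^2/c_\infty^2$. ∎

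Next we locate the top eigenvalue. From here on we use $\alpha c^2\ge\alpha\|b\|^2\ge\alpha m\ge20B$.

**Lemma B.2.** *The sharpness $S$ is the largest eigenvalue of $H$. It is simple, and*

$$\alpha c^2<S<\alpha\min(3c^2,\ c^2+5a^2).$$

*It has an eigenvector $(u,\,b_o/a,\,z)$ with $z>0$ and $\|u\|\le a/c$.*

*Proof.* Let $J$ negate the last coordinate. Then $H+JHJ$ is diagonal and nonnegative, so $-H\preceq JHJ$ and $S=\lambda_{\max}(H)$. The vector $(0,b_o/a,0)$ has Rayleigh quotient $\alpha c^2$ and is not an eigenvector, so $S>\alpha c^2$. In particular, $S-c^2\ge19B$.

For a top eigenvector $(u,y,z)$, the first two block rows read

$$u=-\frac{z\,w}{S-c^2},\qquad y=\frac{2\alpha cz\,b_o}{S-\alpha c^2}.$$

Thus $z$ determines the eigenvector, and $S$ is simple. The last row becomes

$$S=\alpha a^2+\left(\|b\|^2+\frac{\|w\|^2}{S-c^2}\right)+\frac{4\alpha^2c^2a^2}{S-\alpha c^2}.$$

The term in parentheses is at most $2B\le\alpha\|b\|^2/10$. If $S\ge3\alpha c^2$, the right side is at most $3\alpha a^2+\alpha\|b\|^2/10<S$. If $S\ge\alpha(c^2+5a^2)$, it is at most $\alpha a^2+\frac9{10}\alpha c^2<S$. Both cases are contradictions.

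Finally, choose $z=(S-\alpha c^2)/(2\alpha ca)$, so that $y=b_o/a$. Then $0<z<5a/(2c)$ and $\|u\|\le z/19\le a/c$. ∎

As a simple eigenvalue of a smooth matrix, $S$ is smooth in $t$. We now prove the convexity inequality. Define

$$\mathcal Df=\ddot f+(c^2+h)\dot f,\qquad\text{so that}\qquad\mathcal D(f_1f_2)=f_1\mathcal Df_2+f_2\mathcal Df_1+2\dot f_1\dot f_2 .$$

If $\mathcal Df>0$ at all times, then $\dot f\exp\int_0^t(c^2+h)$ is strictly increasing. In that case $\dot f$ has at most one zero, where it passes from negative to positive.

**Lemma B.3.** *We have $\dot S(0)<0$. At all times, $\mathcal Dc>0$ and $\mathcal DS>0$.*

*Proof.* Differentiate (3), using (5) and $g=\dot c+\alpha ca^2$ for the first line:

$$\begin{aligned}
\mathcal Dc&=c\|r\|^2+\alpha(2\alpha-1)c^3a^2>0,\\
\mathcal Da&=\big((\alpha-1)c^2-h-2\dot c/c\big)\,|\dot a|\ \ge\ 17B|\dot a|,\\
\mathcal Db&=hcr+\dot c\,w .
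\end{aligned}$$

The bound in the second line uses $\dot c\le Bc$ and $(\alpha-1)c^2-h\ge(\alpha-2)\|b\|^2-a^2\ge\alpha m-2\ge19B$. In the third line, $h\le\alpha c^2$. Also $|\dot c|\le\alpha c^3$, since $g$ and $\alpha ca^2$ both lie in $[0,\alpha c^3]$. Hence $\|\mathcal Db\|\le2\alpha c^3B$.

Fix a time $t_0$, and hold fixed the eigenvector $v=(u,b_o/a,z)$ given by Lemma B.2 at that time. The function $Q(t)=v^\top H(t)v$ satisfies $Q\le\|v\|^2S$, with equality at $t_0$. Therefore

$$\|v\|^2\dot S=\dot Q\qquad\text{and}\qquad\|v\|^2\,\mathcal DS\ge\mathcal DQ\qquad\text{at }t_0 .$$

Since $b_o$ keeps its direction, expanding $Q$ and applying (4) gives

$$Q=(\|u\|^2+\alpha+z^2)\,c^2+(\alpha-1)z^2a^2+4z\,c\ell+\text{const},\qquad\ell:=\alpha a+u^\top b.\tag{7}$$

At $t_0$, the bound $\|u\|\le a/c$ and the identity $|\dot a|=\alpha c^2a$ yield

$$|u^\top b|\le a,\qquad|u^\top\dot b|\le Ba\le|\dot a|,\qquad|u^\top\mathcal Db|\le2B|\dot a|.$$

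So the term $\alpha a$ dominates $\ell$, in the sense that

$$\ell>0,\qquad-2\alpha|\dot a|\le\dot\ell<0,\qquad\mathcal D\ell\ge15\alpha B|\dot a| .$$

Using $\dot c\le Bc$ once more,

$$\mathcal D(c\ell)=\ell\,\mathcal Dc+c\,\mathcal D\ell+2\dot c\dot\ell\ \ge\ (15-4)\,\alpha Bc|\dot a|>0 .$$

The product rule also gives $\mathcal D(c^2)>0$ and $\mathcal D(a^2)>0$. The three coefficients in (7) are positive, so $\mathcal DS(t_0)>0$.

Now take $t_0=0$. Here $\dot c\le B-\alpha/2<0$, so $c$, $a$ and $\ell$ are all positive with negative derivatives. By (7), $\dot S(0)<0$. ∎

### B.1 Proof of Theorem 2.1

Lemma B.2 gives $S(0)\in(\alpha,3\alpha)$. The claims about $b_o$ follow from (3) and Lemma B.1(ii). By Lemma B.2 and (4),

$$0<S-\alpha\|b\|^2<6\alpha a^2.\tag{8}$$

Let $T=1/(3B)$. We claim that $S(T)>S(T/2)$. On $[0,T]$ we have $m\le c^2\le e^{2/3}<2$, so $\|r\|\ge B-2\ge B/2$. Then (6) gives $\dot g+4g\ge\sqrt m\,B^2/4$. As $e^{-4T}>1/2$, integrating yields $g\ge\sqrt m\,B^2t/8$. Consequently

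$$\|b(T)\|^2-\|b(T/2)\|^2=\int_{T/2}^T2cg\,dt\ \ge\ \frac m{96}\ >\ \frac{6m}{e^{20/3}-1}\ \ge\ 6\,a(T/2)^2,$$

where the last step is Lemma B.1(ii). Together with (8), this proves the claim.

By Lemma B.3, $\dot S$ therefore has a unique zero $t_1$, which lies in $(0,T)$. It is negative before $t_1$ and positive afterwards. Also $T<\ln(B/2)/(2B)$, because $\ln(12/5)>2/3$. For $t\le t_1$, (8) and the monotonicity of $\|b\|$ give

$$S(t)-S(t_1)\le6\alpha\,a(t)^2\le6\alpha e^{-2\alpha mt}.\qquad∎$$

### B.2 Proof of Theorem 2.2

We have just shown that $\dot S>0$ after $t_1$. Lemmas B.1 and B.2 give $S\to\alpha B$.

Since $c^2$ starts at $1$ and tends to $B$, there is a first time $t_2$ at which $c^2=\frac58B>3$. From $c^2\le e^{2Bt}$ we get $t_2>\ln3/(2B)>1/(2B)$. As $\dot c(t_2)\ge0$ and $\mathcal Dc>0$, the weight $c$ keeps increasing after $t_2$. The two lower bounds now follow from $\nabla^2_{b_o}L=\alpha c^2I$ and $S>\alpha c^2$. ∎

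### B.3 Extension to a Rank-One Opposing Signal

Suppose instead that $x_o=\pm\sqrt{\alpha/(pd_2)}\,\mathbf 1$ on the outliers. Write $d=d_1+d_2$, and take $\mathbf 1^\top b_o(0)=d_2/d$ as in the original setup. Assume (2) and $\alpha m\ge2B^2$. The latter also follows from the original conditions, read as in Section 2.3. Then both theorems hold with two changes: the limit of $S$ is at least $\alpha B$, and the curvature bound for $b_o$ holds along $\mathbf 1/\sqrt{d_2}$.

To see this, put $a=\mathbf 1^\top b_o/\sqrt{d_2}$. The loss is (1) with $b_o$ replaced by the scalar $a$, and the other directions of $b_o$ contribute only zero rows and columns to the Hessian. Now $a(0)^2=d_2/d^2$ lies in $[1/(2d),\,1-m]$, so the right side of (4) gains a constant $\omega\ge0$. Every use of $c^2\ge\|b\|^2+a^2$ or $a(0)^2\le1-m$ remains valid. Four steps change:

- In Lemma B.1(iii), the limit satisfies $c_\infty^2=B^2/c_\infty^2+\omega$, so $c_\infty^2\ge B$.
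- In (7), $\omega$ is absorbed into the constant.
- In (8), $S$ becomes $S-\alpha\omega$. This has no effect, since we use (8) only to compare values of $S$.
- In Lemma B.3, the sign of $\dot c(0)$ needs a different check. By (2), $\sqrt d<B/m$, so $\alpha>2B\sqrt d$ and $\dot c(0)\le B/\sqrt d-\alpha/(2d)<0$. ∎
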